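# A Sharp Square-Root Barrier for the Noisy Graphical Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian graphical models are often fitted to corrupted measurements by minimizing an $\ell_1$-penalized negative log-likelihood in which the corruption is modeled. The cost is nonconvex, and this is usually regarded as a computational difficulty only. We show that its global minimizer can itself be statistically wrong, and we determine its error. Consider $N$ observations of $n$ variables with noise level $\sigma\le1$, where $(\log n)^2\le N\le n$. For every well-conditioned precision matrix of bounded degree that is not nearly diagonal, the smallest error per variable over all regularization parameters is of exact order $\min\{1,\sqrt{\log n/N}+\sigma\sqrt n/N\}$. Any fixed amount of noise therefore raises the sample size needed for consistency from polylogarithmic to $N\gg\sqrt n$. The lower bound comes from spurious hubs that memorize the sample. The upper bound needs neither a side constraint nor an incoherence condition. For weak interactions, we prove that majorization–minimization avoids the global minimizer and recovers the graph from logarithmically many observations. Finally, with missing values in place of noise, the global minimizer essentially ignores the data as soon as $N\log n\ll n$.

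## 1 Introduction

Graph inference in genomics, brain imaging and signal processing commonly relies on the estimation of a sparse precision matrix $C^*$ from imperfect measurements. Under additive white noise of known variance $\sigma^2$, one observes independent centered Gaussian vectors $x^{(1)},\dots,x^{(N)}\in\mathbb R^n$ with covariance $\Sigma=(C^*)^{-1}+\sigma^2I$. Let $S=N^{-1}\sum_l x^{(l)}(x^{(l)})^\top$. Penalized likelihood leads to the *noisy graphical lasso* of Benfenati, Chouzenoux and Pesquet [5]:

$$\underset{C\in\mathcal S_n^{++}}{\text{minimize}}\quad \mathcal F(C)=f(C)+\mathcal T_S(C)+\mu_0\operatorname{tr}(C^{-1})+\mu_1\|C\|_1,\tag{1}$$

where $\mu_0\ge0$, $\mu_1>0$, and

$$f(C)=\log\det(C^{-1}+\sigma^2I),\qquad \mathcal T_S(C)=\operatorname{tr}\big((I+\sigma^2C)^{-1}CS\big).\tag{2}$$

It is shown in [5] that $f$ is convex, that $\mathcal T_S$ is concave, and that a minimizer exists. A majorization–minimization (MM) algorithm is also given there, whose cluster points are critical points and which performs well in experiments. Whether the solution to Problem (1) estimates $C^*$ is not addressed.

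When $\sigma=\mu_0=0$, Problem (1) is the graphical lasso [10, 19], whose theory is well developed [15, 16]. Failures caused by strong correlations are reported in [11]. For corrupted data, the available guarantees concern estimators built on a corrected covariance matrix [9, 13, 14]. For instance, CLIME applied to $S-\sigma^2I$ has entrywise error of order $\sqrt{\log n/N}$ on the class considered below [7, Theorem 6]. Likelihood methods, such as (1) or the MissGLasso [17], have been set aside in that literature because their optimization is hard to control. One might expect their global minimizers to be accurate, as happens for mixtures of regressions on bounded parameter sets [18]. On the other hand, maximum likelihood is classically known to fail in irregular models [12]. We know of no previous high-dimensional error bound, upper or lower, for Problem (1).

Our aim is to determine this error. Let $\widehat C$ denote any global minimizer. For every well-conditioned $C^*$ of bounded degree that is not nearly diagonal, we prove that, with high probability,

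$$\inf_{\mu_0\ge0,\ \mu_1>0}\ \frac1n\|\widehat C-C^*\|_1\ \asymp\ \min\Big\{1,\ \sqrt{\frac{\log n}{N}}+\frac{\sigma\sqrt n}{N}\Big\}.\tag{3}$$

The infimum is taken after seeing the data and $C^*$, so the lower bound applies to every tuning rule. The last term in (3) has a simple origin. Noise allows a vertex to take a hidden value far from its observed one. If this vertex is weakly joined to all the others, it acts as a latent factor that reproduces one observation. The $\ell_1$ norm charges only about $\sqrt n/\sigma$ for such a hub, while the likelihood gains about $n/N$. The harder half of (3) is to show that no positive definite matrix overfits more efficiently than this.

Section 2 establishes a lower bound on the likelihood term that holds over the whole cone. Section 3 proves (3). Section 4 shows that the MM algorithm can succeed with exponentially fewer observations than the global minimizer. Section 5 treats missing values.

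*Notation:* $\mathcal S_n$ and $\mathcal S_n^{++}$ are the sets of symmetric and of positive definite $n\times n$ matrices, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$. The vectors $e_i$ form the canonical basis. The Frobenius and spectral norms are $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm S}$. We also set $\|A\|_1=\sum_{i,j}|A_{ij}|$, $\|A\|_\infty=\max_{i,j}|A_{ij}|$ and $\|A\|_{\rm R}=\max_i\sum_j|A_{ij}|$. The off-diagonal part of $A$ is $A_{\rm off}$. A matrix is *$d$-sparse* if each row has at most $d$ nonzero entries.

We fix $b\ge1$ and assume in Sections 2 and 3 that

$$\sigma\in[0,1],\qquad(\log n)^2\le N\le n,\qquad C^*\succeq b^{-1}I,\qquad\|C^*\|_{\rm R}\le b.\tag{4}$$

A larger fixed $\sigma$ reduces to $\sigma=1$ by rescaling the data and changing $b$. We write

$$\eta=\sqrt{\log n/N},\qquad\zeta=\sigma\sqrt n/N,\qquad\rho=\eta+\zeta.\tag{5}$$

Thus $\eta\sqrt{\log n}\le1$ and $n\eta^2\ge\log n$. The letters $K$ and $\kappa$ denote positive constants depending only on $b$, which may change from line to line unless indexed. *With high probability* means with probability at least $1-K/n$. In such statements, $n$ may therefore be assumed larger than any constant depending on $b$.

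Finally, let $\mathcal L=f+\mathcal T_S$. Whenever $I+\sigma^2C\succ0$, let $R(C)=(I+\sigma^2C)^{-1}$ and $\Theta(C)=CR(C)$. Then $\Theta(C^*)=\Sigma^{-1}$, $\mathcal T_S(C)=\langle S,\Theta(C)\rangle$ and $\nabla\mathcal T_S(C)=R(C)SR(C)$. For $\sigma>0$, completing the square gives

$$x^\top\Theta(C)x=\min_{y\in\mathbb R^n}\ y^\top Cy+\sigma^{-2}\|x-y\|^2.\tag{6}$$

We will use the standard fact [15, Lemma 1] that, with high probability,

$$\|S-\Sigma\|_\infty\le K\eta,\qquad\text{and hence}\qquad\max_iS_{ii}\le K.\tag{7}$$

## 2 Rounding Approach

In this section, we bound the amount by which any matrix can overfit the sample. For $C\in\mathcal S_n^{++}$, let $\theta_1,\dots,\theta_n$ be the eigenvalues of $\Sigma^{1/2}\Theta(C)\Sigma^{1/2}$ and set

$$\mathcal B(C)=\sum_{i=1}^n\log\frac{(1+\theta_i)^2}{4\theta_i}\ \ge0.\tag{8}$$

This is four times the Bhattacharyya distance between the laws of one observation under $C$ and under $C^*$.

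**Theorem 1.** *There exists $K_1\ge1$ such that, with high probability,*

$$(\forall C\in\mathcal S_n^{++})\qquad\mathcal L(C)-\mathcal L(C^*)\ge\tfrac12\mathcal B(C)-K_1\rho\|C-C^*\|_1-K_1(1+\rho).\tag{9}$$

Three lemmas precede the proof. The first is a known bound on random matrices.

**Lemma 1** [2, Corollary 3.12 and Remark 3.13]. *Let $\Xi\in\mathcal S_n$ have independent centered entries on and above the diagonal, all bounded in absolute value by $h$. Then, for an absolute constant $K$,*

$$\mathsf E\|\Xi\|_{\rm S}\le K\Big(\max_i\big(\textstyle\sum_j\mathsf E\,\Xi_{ij}^2\big)^{1/2}+h\sqrt{\log n}\Big).$$

The second isolates the random part of the likelihood and extends it slightly beyond the cone. Let $a=1/(6b)$ and $\mathcal D=\{C\in\mathcal S_n\mid C\succeq-aI\}$. On $\mathcal D$, define

$$\Lambda(C)=2\log\det\frac{I+\Sigma\,\Theta(C)}2,\qquad\mathcal H(C)=\mathcal T_S(C)-\mathcal T_S(C^*)-\Lambda(C).\tag{10}$$

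These functions are well defined, because $\Theta(C)\succeq-(5b)^{-1}I$ and $\Sigma^{-1}\succeq(2b)^{-1}I$.

**Lemma 2.** *The following properties hold.*

*(i) On $\mathcal S_n^{++}$, $\mathcal B=\Lambda+f-f(C^*)$ and $\mathcal L-\mathcal L(C^*)=\mathcal H+\mathcal B$.*

*(ii) On $\mathcal D$, $\mathcal T_S$ is concave, $\Lambda$ is nondecreasing for the order $\preceq$, $\|\nabla\Lambda\|_{\rm S}\le K$, and $\Lambda+K\|\cdot\|_{\rm F}^2$ is convex.*

*(iii) For every fixed $C\in\mathcal D$ and $s\ge0$, $\mathsf P\big(\mathcal H(C)<-4s/N\big)\le e^{-s}$.*

*Proof.* (i) We have $\Lambda(C)=2\sum_i\log\frac{1+\theta_i}2$ and $f(C)-f(C^*)=-\sum_i\log\theta_i$.

(ii) By (6), $\Theta$ is concave and nondecreasing on $\mathcal D$, which is also clear when $\sigma=0$. This gives the first two claims. Let $P=(\Sigma+\sigma^2I)^{-1}$, so that $2aI\preceq P\preceq bI$. The identity $\Theta(C)+\Sigma^{-1}=R(C)(C+P)P^{-1}\Sigma^{-1}$ yields

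$$\Lambda(C)=2\log\det(C+P)-2\log\det(I+\sigma^2C)+\text{constant}.\tag{11}$$

The other two claims follow, since $C+P\succeq aI$ and $I+\sigma^2C\succeq\frac56I$ on $\mathcal D$.

(iii) If $x$ is centered Gaussian with covariance $\Sigma$, then $\mathsf E\exp\big(-\frac14x^\top(\Theta(C)-\Sigma^{-1})x\big)=e^{-\Lambda(C)/4}$. Hence $\mathsf E\,e^{-N\mathcal H(C)/4}=1$, and Markov's inequality applies. ∎

The third lemma controls $\mathcal H$ on a countable family in which each row has its own grid. Let $\mathcal Z$ consist of the pair $(0,0)$ and of all pairs $(k,z)$ with $k\in\{0,1,\dots\}$ and $z\in\mathbb Z^n\setminus\{0\}$. Let

$$\omega(s)=6\min\{s\log n,\sqrt{ns}\}.$$

This function is increasing, concave and subadditive on $[0,+\infty[$.

**Lemma 3.** *Fix $\delta\in\,]0,1]$. With high probability, for every $(k_i,z_i)_{1\le i\le n}\in\mathcal Z^n$ such that the matrix*

$$\widetilde C=C^*+\sum_{i=1}^n\frac{\delta\eta}{2(1+k_i)}\big(e_iz_i^\top+z_ie_i^\top\big)\tag{12}$$

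*belongs to $\mathcal D$, we have*

$$\mathcal H(\widetilde C)\ge-\frac4N(w+\log n),\qquad\text{where}\quad w=\sum_{i=1}^n\big(k_i+\omega(\|z_i\|_1)\big).\tag{13}$$

*Proof.* For an integer $s\ge1$, the number of $z\in\mathbb Z^n$ with $\|z\|_1=s$ is at most $(2n)^s$ and at most $\binom{2n+s}s$. Since $\log(1+x)\le\sqrt x$,

$$\log\binom{2n+s}s\le s\log\Big(1+\frac{2n}s\Big)+2n\log\Big(1+\frac s{2n}\Big)\le2\sqrt{2ns}.$$

This number is thus at most $e^{\omega(s)/2}$. Moreover, $\sum_{s\ge1}e^{-\omega(s)/2}\le\sum_{s\ge1}(n^{-3s}+e^{-3\sqrt{ns}})\le K/n$. Therefore $\sum_{\mathcal Z^n}e^{-w}\le(1+K/n)^n\le K$. Lemma 2(iii) and a union bound conclude the proof. ∎

*Proof of Theorem 1.* Let $\delta\in\,]0,1]$ and $\mu\ge\rho$ be deterministic numbers, to be chosen at the end. The constants $K$ below depend on neither of them. Fix a sample satisfying (7) and (13). By Lemma 2(i), it suffices to bound from below

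$$\Phi=\mathcal H+\tfrac12\mathcal B+\mu\|\cdot-C^*\|_1.$$

Up to a constant, $\Phi=\mathcal T_S+\Phi_1+\mu\|\cdot-C^*\|_1$, where, by (11),

$$\Phi_1(C)=\tfrac32\log\det(I+\sigma^2C)-\log\det(C+P)-\tfrac12\log\det C.$$

Thus $\Phi$ tends to $+\infty$ at infinity and at the boundary of $\mathcal S_n^{++}$. Let $C$ be a minimizer of $\Phi$. Set $R=R(C)$, $\Delta=C-C^*$ and $r_i=\sum_j|\Delta_{ij}|$.

*Step 1: a bound on the gradient.* The derivative of $\Phi$ at $C$ in the direction $e_ie_i^\top C+Ce_ie_i^\top$ is nonnegative. This direction has $\ell_1$ norm at most $2(b+r_i)$. In addition,

$$C\nabla\Phi_1(C)=P(C+P)^{-1}-\tfrac32R$$

has diagonal entries at most $3b^2$. Hence

$$(CRSR)_{ii}+3b^2+\mu(b+r_i)\ge0.$$

Now $\sigma^2CRSR=SR-RSR$, and $2(SR)_{ii}\le S_{ii}+(RSR)_{ii}$ because $S\succeq0$. It follows that

$$(RSR)_{ii}\le Kg_i,\qquad\text{where}\quad g_i=1+\sigma^2\mu(1+r_i).\tag{14}$$

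When $\sigma=0$, this is just (7).

*Step 2: rounding.* Set

$$k_i=\lfloor\sigma^2\eta r_i\rfloor,\qquad h_i=\frac{\delta\eta}{1+k_i},\qquad t_i=\delta^{-1/2}h_ir_i,\qquad T=\operatorname{Diag}(t_1,\dots,t_n).$$

Since $\sigma^2r_ih_i\le\delta$ and $\eta\le\min\{1,\mu\}$, we have

$$h_i\le\delta\eta,\qquad g_ih_i\le3\delta\mu,\qquad h_i^{-1}\le\delta^{-1}(\eta^{-1}+\sigma^2r_i),\qquad t_i\le r_i.\tag{15}$$

In particular, row $i$ of $\Delta+T$ has $\ell_1$ norm at most $2r_i$.

Assign each pair $\{i,j\}$, including $i=j$, to an endpoint with the smaller step $h$. Round the corresponding entry of $\Delta+T$ at random to one of the two adjacent multiples of that step, without bias and independently over pairs. Write the resulting symmetric matrix as $\Delta+T+\Xi$, and let $\widetilde C=C+T+\Xi$. Expectations in the rest of the proof refer to this rounding.

Unbiased rounding of a number $x$ with step $h$ has variance at most $h|x|$, and the rounded value has expected absolute value $|x|$. Therefore

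$$\sum_j\mathsf E\,\Xi_{ij}^2\le2h_ir_i,\qquad\mathsf E\|\Xi\|_{\rm F}^2\le2\delta\mu\|\Delta\|_1.\tag{16}$$

Moreover, $\widetilde C$ has the form (12), where $z_i$ records the entries assigned to $i$, and $k_i$ is reset to $0$ if $z_i=0$. We have

$$\mathsf E\|z_i\|_1\le4r_i/h_i\le4\delta^{-1}(r_i/\eta+\sigma^2r_i^2).$$

We use the concavity and subadditivity of $\omega$, with $\omega(s)\le6s\log n$ for the first term and $\omega(s)\le6\sqrt{ns}$ for the second. This gives

$$\mathsf E\,w\le K\delta^{-1}\sum_i\Big(\frac{\log n}\eta+\sigma\sqrt n\Big)r_i=K\delta^{-1}N\rho\|\Delta\|_1.\tag{17}$$

*Step 3: staying in $\mathcal D$.* Let $W=aI+T$ and $\Xi'=W^{-1/2}\Xi W^{-1/2}$. By (15) and (16),

$$|\Xi'_{ij}|\le\frac{\delta\eta}a,\qquad\sum_j\mathsf E(\Xi'_{ij})^2\le\frac{2h_ir_i}{a(a+t_i)}\le\frac{2\delta^{1/2}}a.$$

Since $\eta\sqrt{\log n}\le1$, Lemma 1 gives $\mathsf E\|\Xi'\|_{\rm S}\le K\delta^{1/4}$. For small $\delta$, we thus have $\|\Xi'\|_{\rm S}\le1$ with probability at least $0.9$. In that case $\Xi\succeq-W$, so that $\widetilde C\in\mathcal D$.

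*Step 4: the effect of rounding on $\mathcal H$.* Suppose that $\widetilde C\in\mathcal D$. Using Lemma 2(ii), we majorize $\mathcal T_S$ by its tangent at $C$, expand $\Lambda$ at $C+T$, and use $\Lambda(C+T)\ge\Lambda(C)$. With $G=RSR-\nabla\Lambda(C+T)$, we get

$$\mathcal H(\widetilde C)\le\mathcal H(C)+\langle RSR,T\rangle+\langle G,\Xi\rangle+K\|\Xi\|_{\rm F}^2.$$

Let $V=1+\mu+\mu\|\Delta\|_1$, so that $\max_ig_i\le V$. By (14) and (15),

$$\langle RSR,T\rangle\le K\delta^{-1/2}\sum_ig_ih_ir_i\le K\delta^{1/2}V.$$

Since $RSR\succeq0$, (14) also gives $G_{ij}^2\le Kg_ig_j$. Consequently,

$$\mathsf E\langle G,\Xi\rangle^2\le2\sum_{i,j}G_{ij}^2\,\mathsf E\,\Xi_{ij}^2\le KV\sum_ig_ih_ir_i\le K\delta V^2.$$

Each of $w$, $\|\Xi\|_{\rm F}^2$ and $\langle G,\Xi\rangle^2$ is at most ten times its mean with probability at least $0.9$. Some outcome therefore satisfies these three bounds and lies in $\mathcal D$. For this outcome, $\mathcal H(\widetilde C)\le\mathcal H(C)+K\delta^{1/2}V$. Together with (13) and (17), this yields

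$$\mathcal H(C)\ge-K\big(\delta^{1/2}\mu+\delta^{-1}\rho\big)\|\Delta\|_1-K(1+\mu).$$

Choose $\delta$ small enough for Step 3 and for $K\delta^{1/2}\le1/2$. Then choose $\mu=\max\{1,2K/\delta\}\rho$. Since $\mathcal B\ge0$, we obtain $\min\Phi\ge-K(1+\mu)$, which proves (9). ∎

*Remark 1.* Combining unbiased rounding with a Bhattacharyya bound is an idea of Barron, Huang, Li and Luo [3]. Chatterjee and Barron [8] apply it to the noiseless graphical lasso with a single grid, under an assumption meant to keep rounded matrices positive definite. The new ingredients here are the row-dependent grids, the diagonal correction $T$, and the bound (14) that pays for it. The concavity of $\mathcal T_S$, noted in [5], makes rounding harmless at second order. The term $\zeta$ is the cost of the finer grids on heavy rows.

## 3 Error of the Global Minimizer

We now return to Problem (1). By convexity, for every $C\in\mathcal S_n^{++}$,

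$$f(C)\ge f(C^*)-b\|C-C^*\|_1,\qquad\operatorname{tr}(C^{-1})\ge\operatorname{tr}\big((C^*)^{-1}\big)-b^2\|C-C^*\|_1.\tag{18}$$

### 3.1 Upper Bound

Let $J$ be a symmetric set of index pairs with at most $d\ge1$ elements in each row, and let $\varepsilon=n^{-1}\sum_{(i,j)\notin J}|C^*_{ij}|$. If $C^*$ is $d$-sparse, one can take $\varepsilon=0$.

**Theorem 2.** *With high probability, the following holds for all $\mu_1\ge4K_1\rho$ and $\mu_0\in[0,\mu_1/(4b^2)]$. Every $C\in\mathcal S_n^{++}$ with $\mathcal F(C)\le\mathcal F(C^*)$, and in particular every global minimizer, satisfies*

$$\|C-C^*\|_1+\mathcal B(C)/\mu_1\le Kn\min\{1,d\mu_1+\varepsilon\}.$$

When $\sigma>0$, $\mathcal B$ does not control the large eigenvalues of $C$. The next lemma deals with them.

**Lemma 4.** *Let $C\in\mathcal S_n^{++}$, $\Delta=C-C^*$ and $B=\mathcal B(C)$. Let $C'$ be obtained from $C$ by lowering to $2b$ all eigenvalues above $2b$, and let $Q=C-C'$. Then:*

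*(i) $\operatorname{rank}Q+\|C'-C^*\|_{\rm F}^2\le KB$.*

*(ii) The quantity $M=\sum_{i,j}\min\{|\Delta_{ij}|,|C^*_{ij}|\}$ satisfies*

$$\|C\|_1-\|C^*\|_1\ge\|\Delta\|_1-2M,\qquad M\le n\varepsilon+K\big(\sqrt{ndB}+dB\big)+\tfrac18\|\Delta\|_1.$$

*Proof.* (i) By (8), $\sum_i\min\{(\theta_i-1)^2,1\}\le KB$. Let $u(\lambda)=\lambda/(1+\sigma^2\lambda)$. We have $\Sigma^{-1}\preceq u(b)I$, while $\Theta(C)\succeq u(2b)I$ on the range of $Q$. By the Courant–Fischer theorem, at least $\operatorname{rank}Q$ of the $\theta_i$ are no smaller than $u(2b)/u(b)\ge1+1/(3b)$. Hence $\operatorname{rank}Q\le KB$.

Separating the eigenvalues $\theta_i\le2$ from the others, we write $\Theta(C)-\Sigma^{-1}$ as the sum of a matrix $F$ with $\|F\|_{\rm F}^2\le KB$ and a matrix of rank at most $KB$. Since $\Theta(C)-\Theta(C')$ has the same rank as $Q$, the matrix $A=\Theta(C')-\Sigma^{-1}$ satisfies $\operatorname{rank}(A-F)\le KB$. Also $\|A\|_{\rm S}\le2b$. Restricting $A$ to the kernel of $A-F$ and to its orthogonal complement gives

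$$\|A\|_{\rm F}^2\le\|F\|_{\rm F}^2+4b^2\operatorname{rank}(A-F)\le KB.$$

It remains to note that $C'-C^*=(I+\sigma^2C')A(I+\sigma^2C^*)$.

(ii) The first inequality holds entry by entry. Let $\Delta'=C'-C^*$. Since $\Delta=\Delta'+Q$ and $|Q_{ij}|\le\max\{Q_{ii},Q_{jj}\}$,

$$M\le n\varepsilon+\sqrt{nd}\,\|\Delta'\|_{\rm F}+2d\sum_i\min\{Q_{ii},b/d\}.$$

Scale the rows and columns of $Q$ symmetrically, by factors at most one, to obtain $Q'\succeq0$ with $Q'_{ii}=\min\{Q_{ii},b/d\}$. Then

$$|Q'_{ij}|\le\min\{|Q_{ij}|,b/d\}\le|\Delta'_{ij}|+\min\{|\Delta_{ij}|,b/d\},$$

so that $\|Q'\|_{\rm F}^2\le2\|\Delta'\|_{\rm F}^2+2(b/d)\|\Delta\|_1$. By (i),

$$2d\operatorname{tr}Q'\le2d\sqrt{\operatorname{rank}Q}\,\|Q'\|_{\rm F}\le K\big(dB+\sqrt{dB\|\Delta\|_1}\big).$$

Young's inequality gives the result. ∎

*Proof of Theorem 2.* We keep the notation of Lemma 4. The inequality $\mathcal F(C)\le\mathcal F(C^*)$, combined with (9), (18) and Lemma 4(ii), gives

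$$\tfrac12B+\tfrac12\mu_1\|\Delta\|_1\le2\mu_1M+K_1(1+\rho).$$

Since $2K_1(1+\rho)/\mu_1\le1/\eta\le n\eta$, we get

$$B/\mu_1+\|\Delta\|_1\le4M+n\eta.\tag{19}$$

The bound $M\le bn$ shows that the left-hand side is at most $Kn$. This suffices unless $d\mu_1$ is below a small constant. In that case, we insert the second bound of Lemma 4(ii) in (19) and use

$$K\big(\sqrt{ndB}+dB\big)\le\frac B{2\mu_1}+K'nd\mu_1,$$

where $K'$ depends only on $b$. Since $\eta\le\mu_1$, the result follows. ∎

### 3.2 Memorization of the Sample

Let $\mathcal F_0=\mathcal F-\mathcal T_S$. This convex function does not depend on the data, and $\mathcal F_0\le\mathcal F$. The following deterministic result shows that $N$ hubs can erase almost all of the difference.

**Proposition 1.** *Let $\sigma\in\,]0,1]$, and let $S\succeq0$ satisfy $\operatorname{rank}S\le N<n$ and $\operatorname{tr}S\le vn$. For all $c>0$ and $\alpha\in\,]0,1]$,*

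$$\min\mathcal F\le\mathcal F_0(cI)+n\Big((c+2)\alpha+2c\sqrt{\frac v\alpha}\,\frac{\mu_1}\zeta\Big)+\Big(3+\frac{\mu_0}c+\mu_1c\Big)\frac{vN}{\alpha\sigma^2}.\tag{20}$$

*Proof.* Order the coordinates so that the $N$ smallest diagonal entries of $S$ come first. Write $S=XX^\top/N$ with $X\in\mathbb R^{n\times N}$. Let $X_1$ consist of the first $N$ rows of $X$, and $X_2$ of the remaining rows. After multiplying $X$ on the right by an orthogonal matrix, we may assume that $X_2^\top X_2$ is diagonal. We have

$$\|X_1\|_{\rm F}^2\le vN^2,\qquad\|X_2\|_{\rm F}^2\le vnN,\qquad\|X_2\|_1\le\sqrt v\,nN.$$

Set $t=(\alpha\sigma^2n)^{-1/2}$ and $q=vN/(\alpha\sigma^2)$, so that $t^2\|X_2\|_{\rm F}^2\le q$. Consider

$$C=cA^\top A,\qquad A=\begin{pmatrix}I&0\\-tX_2&I\end{pmatrix}.$$

Direct computation gives

$$\|C\|_1\le c\Big(n+q+\frac{2n}\zeta\sqrt{\frac v\alpha}\Big),\qquad\operatorname{tr}(C^{-1})\le\frac{n+q}c.$$

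By concavity of the logarithm, $f(C)\le n\log\big(\operatorname{tr}(C^{-1})/n+\sigma^2\big)\le f(cI)+q$.

For the $l$-th column of $X$, apply (6) with $y=(e_l/t,\,X_2e_l)$. Then $Ay=(e_l/t,0)$, so that

$$\mathcal T_S(C)\le\frac c{t^2}+\frac1{N\sigma^2}\sum_{l=1}^N\|X_1e_l-e_l/t\|^2\le(c+2)\alpha n+2q.$$

Adding these bounds gives (20). ∎

**Corollary 1.** *Fix $\sigma\in\,]0,1]$. Suppose that $n/N\to\infty$, $\operatorname{tr}S=O(n)$, $\mu_0+\mu_1\to0$ and $\mu_1=o(\sqrt n/N)$. Then every global minimizer satisfies*

$$\frac1n\log\det\big(I+\sigma^{-2}\widehat C^{-1}\big)\to0.$$

*Proof.* We have $f(\widehat C)\le\min\mathcal F$. By (20), $\limsup f(\widehat C)/n\le\log(\sigma^2+1/c)+(c+2)\alpha$. Let $\alpha\to0$ and then $c\to+\infty$. ∎

The customary choice $\mu_0=0$, $\mu_1\asymp\sqrt{\log n/N}$ falls under Corollary 1 as soon as $n\gg N\log n$. All but $o(n)$ eigenvalues of the estimated signal covariance then tend to zero, whatever the true model.

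### 3.3 Lower Bound

We must exclude nearly diagonal matrices, since the penalties alone can produce any positive multiple of $I$. We assume that

$$\|C^*_{\rm off}\|_1\ge n/b.\tag{21}$$

**Theorem 3.** *Assume (21). With high probability, the following properties hold simultaneously for all $\mu_0\ge0$, all $\mu_1>0$, and every global minimizer $\widehat C$.*

*(i) $\|\widehat C-C^*\|_1\ge\kappa n\min\{1,\rho\}$.*

*(ii) If $C^*$ is $d$-sparse and $N\le\kappa\sigma\sqrt n$, then $\mathcal B(\widehat C)\ge\kappa n/d$.*

We first describe the gradient $E=\nabla\mathcal L(C^*)=R(C^*)(S-\Sigma)R(C^*)$.

**Lemma 5.** *There exists $\kappa_1\in\,]0,1]$ such that, with high probability:*

*(i) $|\langle E,I\rangle|\le n/\sqrt N$ and $|\langle E,C^*_{\rm off}\rangle|\le n/\sqrt N$;*

*(ii) some $D_0\in\mathcal S_n$ with $\|D_0\|_{\rm R}\le1$ satisfies $\langle E,D_0\rangle\le-\kappa_1n\eta$.*

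*Proof.* The vectors $R(C^*)x^{(l)}$ have a covariance $\Gamma$ with eigenvalues in $[\kappa,K]$. Let $Y$ be the matrix having them as columns, and let $Y_1,\dots,Y_n$ be its rows. Then $E=YY^\top/N-\Gamma$.

(i) For fixed $D\in\mathcal S_n$, $\langle E,D\rangle$ is centered with variance $2\|\Gamma^{1/2}D\Gamma^{1/2}\|_{\rm F}^2/N$. This is at most $Kn/N$ in both cases, and Chebyshev's inequality applies.

(ii) Let $p=\lfloor n/2\rfloor$. For a permutation $\pi$ of $\{1,\dots,p\}$, set $Z_\pi=\sum_{j\le p}E_{\pi(j),p+j}$. By the analogue of (7) for $Y$, with high probability $\|Y_i\|^2\le KN$ and $\|Y_i-Y_j\|^2\ge\kappa N$ for all distinct $i,j\le p$. We condition on such rows $Y_1,\dots,Y_p$.

The next $p$ rows then form a matrix with independent Gaussian columns. Their covariance is a Schur complement, with eigenvalues in $[\kappa,K]$. Hence $(Z_\pi)$ is a Gaussian process with

$$\operatorname{Var}Z_\pi\le\frac{Kn}N,\qquad\operatorname{Var}(Z_\pi-Z_{\pi'})\ge\frac\kappa N\,\#\{j\mid\pi(j)\ne\pi'(j)\}.$$

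At most $2^p\lfloor p/2\rfloor!$ permutations differ from a given one in at most $p/2$ positions. There are thus at least $e^{\kappa n\log n}$ permutations differing pairwise in more than $p/2$ positions. Sudakov's minoration [6, Theorem 13.4] gives $\mathsf E\max_\pi|Z_\pi-\mathsf EZ_\pi|\ge\kappa n\eta$.

By symmetry of the centered process and convexity, $\mathsf E\max_\pi|Z_\pi|\ge\kappa n\eta$ as well. The Gaussian Poincaré inequality [6, Theorem 3.20] bounds the variance of $\max_\pi|Z_\pi|$ by $Kn/N$. So, with high probability, $|Z_\pi|\ge\kappa n\eta$ for some $\pi$. We take for $D_0$ the adjacency matrix of the corresponding matching, with the appropriate sign. ∎

*Proof of Theorem 3.* Fix a sample satisfying (7), (9) and the conclusions of Lemma 5. Let $m=\mu_0+\mu_1$ and $\Delta=\widehat C-C^*$.

*Step 1: parameters for which the data are ignored.* Let $\beta=\operatorname{tr}(C^*)/n\in[1/b,b]$. Jensen's inequality and (21) give $\mathcal F_0(\beta I)\le\mathcal F_0(C^*)-\mu_1n/b$. Direct computation gives

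$$\mathcal F_0(2\beta I)\le\mathcal F_0(\beta I)-n\Big(\frac{1+\mu_0}{4b}-b\mu_1\Big).$$

Take $c=\beta$ if $\mu_1\ge(1+\mu_0)/(8b^2)$, and $c=2\beta$ otherwise. In both cases, for some $\kappa_2>0$,

$$\mathcal F_0(cI)\le\mathcal F_0(C^*)-2\kappa_2(1+m)n.$$

We claim that $\min\mathcal F\le\mathcal F_0(cI)+\kappa_2(1+m)n$, for suitable constants $K_2$ and $\kappa_3$, whenever

$$m\ge K_2,\qquad\text{or}\qquad\zeta\ge\eta\ \text{ and }\ \mu_1\le\kappa_3\zeta.\tag{22}$$

In the first case, this follows from $\mathcal T_S(cI)\le c\operatorname{tr}S\le Kn$. In the second case, $N/\sigma^2\le n/\log n$, and Proposition 1 gives

$$\min\mathcal F-\mathcal F_0(cI)\le Kn\Big(\alpha+\frac{\kappa_3}{\sqrt\alpha}+\frac{1+m}{\alpha\log n}\Big).$$

The claim follows by taking $\alpha$ small, then $\kappa_3$ small, and then $n$ large. Since $\mathcal F_0\le\mathcal F$, condition (22) implies that

$$\mathcal F_0(\widehat C)\le\mathcal F_0(C^*)-\kappa_2(1+m)n.\tag{23}$$

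By (18), $\mathcal F_0(\widehat C)\ge\mathcal F_0(C^*)-b^2(1+m)\|\Delta\|_1$. Hence $\|\Delta\|_1\ge\kappa n$.

*Step 2: the remaining parameters.* Suppose that (22) fails, and let $\nu=\max\{m,\eta\}$. Then $\nu\le K$ and $\rho\le K\nu$. By (9) and (18),

$$\mathcal F(\widehat C)-\mathcal F(C^*)\ge-K\nu\|\Delta\|_1-K.\tag{24}$$

We now construct a competitor. Let $\|D\|_{\rm R}\le b$ and $\tau\in\,]0,1/(2b^2)]$, so that $C^*+\tau D\succeq(2b)^{-1}I$. On the set of such matrices, the Hessians of $f$ and of $C\mapsto\mu_0\operatorname{tr}(C^{-1})$ are bounded by $K$. Since $\mathcal T_S$ is concave,

$$\mathcal F(C^*+\tau D)-\mathcal F(C^*)\le\tau s+K\tau^2n,$$

where

$$s=\big\langle E-\mu_0(C^*)^{-2},D\big\rangle+\frac{\mu_1}\tau\big(\|C^*+\tau D\|_1-\|C^*\|_1\big).$$

Let $\kappa_4=\kappa_1/(2b^2)$. We distinguish three cases.

- If $m\le\kappa_4\eta$, take $D=D_0$. Then $s\le-\kappa_1n\eta+b^2mn\le-\kappa_1n\eta/2$.
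- If $m>\kappa_4\eta$ and $\mu_0\ge2b^2\mu_1$, take $D=I$. Then $s\le n/\sqrt N-\mu_0n/(2b^2)$.
- If $m>\kappa_4\eta$ and $\mu_0<2b^2\mu_1$, take $D=-C^*_{\rm off}$. By convexity, $\langle(C^*)^{-2},C^*_{\rm off}\rangle\le\sum_i1/C^*_{ii}-\operatorname{tr}((C^*)^{-1})\le0$. Then $s\le n/\sqrt N-\mu_1n/b$.

Since $1/\sqrt N\le\nu/\sqrt{\log n}$, we have $s\le-\kappa n\nu$ in each case for large $n$. Taking for $\tau$ a small multiple of $\nu$ gives $\min\mathcal F\le\mathcal F(C^*)-\kappa n\nu^2$. As $n\nu^2\ge\log n$, the additive constant in (24) is negligible. We conclude that $\|\Delta\|_1\ge\kappa n\nu$, which proves (i) because $\rho\le K\nu$.

*Step 3: proof of (ii).* If $\zeta\ge\max\{1,K_2/\kappa_3\}$, then (22), and hence (23), holds for all parameters. Let $B=\mathcal B(\widehat C)$. The $i$-th term of (8) equals $2\log\cosh(\frac12\log\theta_i)$, so that

$$f(C^*)-f(\widehat C)=\sum_i\log\theta_i\le K\big(\sqrt{nB}+B\big).$$

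Apply Lemma 4 to $\widehat C$, with $\varepsilon=0$. We have $\operatorname{tr}(\widehat C^{-1})\ge\operatorname{tr}((C')^{-1})-\operatorname{rank}Q$. Convexity at $C^*$ and Lemma 4(i) then give

$$\operatorname{tr}\big((C^*)^{-1}\big)-\operatorname{tr}(\widehat C^{-1})\le K\big(\sqrt{nB}+B\big).$$

Lemma 4(ii) gives $\|C^*\|_1-\|\widehat C\|_1\le K(\sqrt{ndB}+dB)$. Inserting these three bounds in (23) yields $\kappa_2n\le K(\sqrt{ndB}+dB)$, and thus $dB\ge\kappa n$. ∎

Theorems 2 and 3 together give the result announced in (3).

**Corollary 2.** *Let $C^*$ be $d$-sparse and satisfy (21). With high probability,*

$$\kappa\min\{1,\rho\}\le\inf_{\mu_0\ge0,\ \mu_1>0}\frac1n\|\widehat C-C^*\|_1\le K\min\{1,d\rho\},$$

*and the upper bound holds for $\mu_0=0$, $\mu_1=4K_1\rho$. In particular, fix $b$, $d$ and $\sigma>0$, and let $n\to\infty$ under (4). Some tuning rule achieves $\|\widehat C-C^*\|_1/n\to0$ in probability if and only if $N/\sqrt n\to\infty$.*

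*Remark 2.* The barrier is not specific to the $\ell_1$ loss. The Kullback–Leibler divergence between the laws of one observation is at least $\mathcal B/2$, so Theorem 3(ii) applies to it too.

*Remark 3.* Modeling the noise can be worse than ignoring it. If $\sigma^2b\le1/2$, then $\Sigma^{-1}$ satisfies the conditions on $C^*$ in (4) with $2b$ in place of $b$, and $\|\Sigma^{-1}-C^*\|_{\rm R}\le2b^2\sigma^2$. We can therefore apply Theorem 2 with noise level zero and true matrix $\Sigma^{-1}$. For $d$-sparse $C^*$, the ordinary graphical lasso run on the noisy data then has error at most $K(d\eta+\sigma^2)$ per variable. When $N\le\sigma\sqrt n$ and (21) holds, every solution to (1) has error at least $\kappa$, and $\kappa$ does not depend on $\sigma$.

## 4 Application to the Majorization–Minimization Algorithm

With $\mu_0=0$ and exact inner steps, the algorithm of [5] reads

$$C^{(\ell+1)}=\underset{C\in\mathcal S_n^{++}}{\operatorname{argmin}}\ f(C)+\big\langle\nabla\mathcal T_S(C^{(\ell)}),C\big\rangle+\mu_1\|C\|_1.\tag{25}$$

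We show that, for weak interactions, this iteration is not subject to the barrier. The argument follows the local contraction approach to EM [1], carried out here in two matrix norms at once.

**Theorem 4.** *There exists an absolute constant $\delta_0\in\,]0,1/5]$ with the following property. Let $\sigma\in[0,1]$, let $C^*$ be $d$-sparse with $\|C^*-I\|_{\rm R}\le\delta_0$, and let $\mu_1>0$ satisfy*

$$4\|S-\Sigma\|_\infty\le\mu_1\le\delta_0/(10d).$$

*Then the iterates (25) started from $C^{(0)}=I$ satisfy*

$$\|C^{(\ell)}-C^*\|_\infty\le0.7^\ell\delta_0+7\mu_1.$$

*They converge to a strict local minimizer of $\mathcal F$ whose support is contained in that of $C^*$.*

*Proof.* Let $J$ be the support of $C^*$ and $\mathcal U=\{C\in\mathcal S_n\mid\|C-C^*\|_{\rm R}\le\delta_0\}$. On $\mathcal U$, a Neumann series gives $\|R(C)\|_{\rm R}\le1$. Let $\|\cdot\|$ denote either $\|\cdot\|_{\rm R}$ or $\|\cdot\|_\infty$. For symmetric $A_1,A_2$, we have $\|A_1MA_2\|\le\|A_1\|_{\rm R}\|M\|\|A_2\|_{\rm R}$. Hence $\mathcal E(C)=R(C)(S-\Sigma)R(C)$ satisfies $\|\mathcal E(C)\|_\infty\le\mu_1/4$ on $\mathcal U$.

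*Step 1: linearization.* Let $\gamma=(1+\sigma^2)^2/(1+2\sigma^2)\in[1,4/3]$ and

$$\Psi(C,C')=C-\gamma\big(\nabla f(C)+R(C')\Sigma R(C')\big),\qquad\nabla f(C)=\sigma^2R(C)-C^{-1}.$$

Then $\Psi(C^*,C^*)=C^*$. For $C_1,C_2,C_1',C_2'\in\mathcal U$, set $D=C_1-C_2$, $D'=C_1'-C_2'$, $R_k=R(C_k)$ and $R_k'=R(C_k')$. The resolvent identity gives

$$\begin{aligned}\nabla f(C_1)-\nabla f(C_2)&=C_1^{-1}DC_2^{-1}-\sigma^4R_1DR_2,\\ R_1'\Sigma R_1'-R_2'\Sigma R_2'&=-\sigma^2\big(R_1'D'R_2'\Sigma R_1'+R_2'\Sigma R_1'D'R_2'\big).\end{aligned}$$

In the norm $\|\cdot\|_{\rm R}$, the factors $C_k^{-1}$ are within $O(\delta_0)$ of $I$, the factors $R_k,R_k'$ are within $O(\delta_0)$ of $(1+\sigma^2)^{-1}I$, and $\Sigma$ is within $O(\delta_0)$ of $(1+\sigma^2)I$. For small $\delta_0$, it follows that

$$\big\|\Psi(C_1,C_1')-\Psi(C_2,C_2')-qD'\big\|\le\frac{\|D\|+\|D'\|}{200},\qquad q=\frac{2\sigma^2}{1+2\sigma^2}\le\frac23.\tag{26}$$

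*Step 2: invariance and error bound.* Let $\operatorname{soft}$ denote entrywise soft thresholding. Since $f$ is strictly convex, the successor of $C'$ in (25) is the unique positive definite fixed point of

$$C\mapsto C^+=\operatorname{soft}_{\gamma\mu_1}\big(\Psi(C,C')-\gamma\mathcal E(C')\big).$$

For $C,C'\in\mathcal U$, we have

$$|C^+_{ij}-C^*_{ij}|\le\begin{cases}|\Psi(C,C')_{ij}-C^*_{ij}|+2\mu_1&\text{if }(i,j)\in J,\\ \max\{0,\ |\Psi(C,C')_{ij}|-3\mu_1/4\}&\text{otherwise.}\end{cases}\tag{27}$$

By (26), $\|C^+-C^*\|_{\rm R}\le0.68\,\delta_0+2d\mu_1\le0.9\,\delta_0$. Brouwer's theorem places the fixed point in $\mathcal U$. All iterates therefore lie in $\mathcal U$.

Let $\epsilon_\ell=\|C^{(\ell)}-C^*\|_\infty$. Then (26) and (27) give $\epsilon_{\ell+1}\le0.7\epsilon_\ell+2.1\mu_1$, which proves the stated bound.

*Step 3: convergence.* For large $\ell$ we have $\epsilon_\ell\le8\mu_1$. For $(i,j)\notin J$, (26) and (27) then give

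$$|C^{(\ell+1)}_{ij}|\le\max\big\{0,\ \tfrac23|C^{(\ell)}_{ij}|-\mu_1/2\big\}.$$

So the iterates are eventually supported on $J$. For $C_1,C_2\in\mathcal U$ supported on $J$,

$$\gamma\|\mathcal E(C_1)-\mathcal E(C_2)\|_\infty\le\tfrac12\gamma d\mu_1\|C_1-C_2\|_\infty\le\tfrac1{75}\|C_1-C_2\|_\infty.\tag{28}$$

Soft thresholding is nonexpansive. By (26) and (28), successive differences thus eventually contract by a factor $0.7$. The iterates converge to a critical point $\overline C$ in the interior of $\mathcal U$.

*Step 4: local minimality.* Note that $C-\gamma\nabla\mathcal L(C)=\Psi(C,C)-\gamma\mathcal E(C)$. By (26), $|\nabla\mathcal L(\overline C)_{ij}|\le\mu_1/2$ outside $J$.

Let $\mathfrak H$ be the Hessian of $\mathcal L$ at $\overline C$, compressed to the matrices supported on $J$. By (26) and (28), $\mathrm{Id}-\gamma\mathfrak H$ is a strict contraction for $\|\cdot\|_\infty$. The symmetric operator $\mathfrak H$ is therefore positive definite. Criticality and the convexity of $\|\cdot\|_1$ give

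$$\mathcal F(\overline C+D)-\mathcal F(\overline C)\ge\frac{\mu_1}2\sum_{(i,j)\notin J}|D_{ij}|+\frac12\big\langle D,\nabla^2\mathcal L(\overline C)D\big\rangle+o(\|D\|_{\rm F}^2).$$

The first term absorbs all quadratic terms involving entries outside $J$. The right-hand side is thus positive for small $D\ne0$. ∎

*Remark 4.* Let $C^*=I+(\delta_0/2)A$, where $A$ is the adjacency matrix of a cycle, and fix $\sigma\in\,]0,1]$. The bound (7) requires only $N\ge K\log n$. Theorem 4 therefore shows that MM, with $\mu_1$ a suitable multiple of $\eta$, recovers the graph exactly with high probability from $N\ge K\log n$ observations. By Corollary 2, the global minimizer needs $N\gg\sqrt n$ merely to be consistent. Between these two sample sizes, the algorithm succeeds because it does not solve Problem (1).

## 5 Application to Missing Values

A missing entry frees a hub at almost no cost, and the barrier is then much higher. Let $O_l$ be the set of coordinates observed in $x^{(l)}$, and let a subscript $O_l$ denote restriction to these coordinates. For centered data, the MissGLasso of Städler and Bühlmann [17] minimizes

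$$\mathcal M(C)=\frac1N\sum_{l=1}^N\Big(\log\det(C^{-1})_{O_l}+(x^{(l)}_{O_l})^\top\big((C^{-1})_{O_l}\big)^{-1}x^{(l)}_{O_l}\Big)+\mu\|C\|_1.$$

Let $p_i$ be the fraction of observations in which coordinate $i$ is present.

**Theorem 5.** *Let $N<n$ and $\mu\ge1/n$. Assume that every $p_i$ is at least $1/2$, that the observed values are bounded in absolute value by $n$, and that there are distinct indices $i_1,\dots,i_N$ with $i_l\notin O_l$. Then, for an absolute constant $K$, every global minimizer of $\mathcal M$ satisfies*

$$\big\|\mu\widehat C-\operatorname{Diag}(p_1,\dots,p_n)\big\|_1\le K\big(\sqrt{nN\log n}+N\log n\big).$$

*Proof.* Let $D=\mu^{-1}\operatorname{Diag}(p_1,\dots,p_n)$, $\mathcal M_0=\sum_ip_i(1-\log D_{ii})$ and $\chi(s)=s-1-\log s$. Since $(C^{-1})_O\succeq(C_O)^{-1}$, Hadamard's inequality gives $\log\det(C^{-1})_O\ge-\sum_{i\in O}\log C_{ii}$. Dropping the quadratic terms, we obtain

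$$\mathcal M(C)\ge\mathcal M_0+\sum_ip_i\,\chi(\mu C_{ii}/p_i)+\mu\|C_{\rm off}\|_1.\tag{29}$$

Relabel the coordinates so that $i_l=l$. Let $X$ be the $n\times N$ data matrix with missing entries set to zero. Split it into its first $N$ rows $X_1$ and its remaining rows $X_2$. With $t=n^{-5}$, consider

$$C=A^\top DA,\qquad A=\begin{pmatrix}t^2I&0\\-tX_2&I\end{pmatrix}.$$

The rows of $A$ have $\ell_1$ norm at most $1+n^{-3}$. Hence $\mu\|C\|_1\le\sum_ip_i+K$.

The $l$-th quadratic term of $\mathcal M(C)$ is the minimum of $y^\top Cy$ over the vectors $y$ that agree with $x^{(l)}$ on $O_l$. The vector $y=Xe_l+e_l/t$ is admissible, and

$$Ay=(t^2X_1e_l+te_l,\ -tX_2X_1e_l)$$

has norm at most $3n^{-3/2}$. Since $D\preceq nI$, this term is at most $K$.

Finally, $C^{-1}\preceq D^{-1}+2\mu UU^\top$, where $U$ consists of the first $N$ columns of $A^{-1}$ and $\|U\|_{\rm S}\le2n^{10}$. Thus

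$$\log\det(C^{-1})_{O_l}\le-\sum_{i\in O_l}\log D_{ii}+N\log\big(1+2\|U\|_{\rm S}^2\big).$$

Altogether, $\mathcal M(\widehat C)\le\mathcal M_0+KN\log n$. The result follows from (29), the bound $|s-1|\le K(\sqrt{\chi(s)}+\chi(s))$, and the Cauchy–Schwarz inequality. ∎

*Remark 5.* The proof is unchanged if the mean is also estimated, as in [17], since (29) discards the only terms that contain it. Suppose that the data are Gaussian with bounded variances, that entries are missing independently with a fixed probability in $]0,1/2[$, and that $(\log n)^2\le N=o(n/\log n)$. Standard tail bounds and a greedy choice of the indices $i_l$ show that the assumptions hold with probability tending to one. Then $\|\widehat C_{\rm off}\|_1/\operatorname{tr}\widehat C\to0$ uniformly over $\mu\ge1/n$. No such tuning is consistent for a matrix satisfying (4) and (21).

## 6 Conclusions

We have determined, up to constants, the error of the optimally tuned noisy graphical lasso on every well-conditioned model of bounded degree that is not nearly diagonal. Noise adds the term $\sigma\sqrt n/N$ to the classical rate. This term is a defect of the penalized likelihood, since other estimators avoid it. For weak interactions, the MM algorithm applied to the same cost avoids it too. With missing values, the analogous global minimizer fails up to sample sizes of order $n/\log n$. In these regimes, keeping the lowest cost among several runs of an algorithm is not a safe way to select an estimate.

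Two questions remain open. Our bounds match in $n$, $N$ and $\sigma$, but not in a growing degree $d$. Also, Theorem 4 assumes weak interactions, and we do not know whether MM escapes the barrier for every sparse well-conditioned model.

## References

1. Balakrishnan, S., Wainwright, M.J., Yu, B.: Statistical guarantees for the EM algorithm: from population to sample-based analysis. Ann. Statist. **45**(1), 77–120 (2017)
2. Bandeira, A.S., van Handel, R.: Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Ann. Probab. **44**(4), 2479–2506 (2016)
3. Barron, A.R., Huang, C., Li, J.Q., Luo, X.: The MDL principle, penalized likelihoods, and statistical risk. In: Festschrift for Jorma Rissanen. Tampere University Press (2008)
4. Bellec, P.C.: The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230 (2018). Step 2 of the proof of Theorem 3 adapts its distinction between too little and too much regularization.
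5. Benfenati, A., Chouzenoux, E., Pesquet, J.-C.: A proximal approach for a class of matrix optimization problems. arXiv:1801.07452 (2018)
6. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
7. Cai, T., Liu, W., Luo, X.: A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. J. Am. Stat. Assoc. **106**(494), 594–607 (2011)
8. Chatterjee, S., Barron, A.: Information theoretic validity of penalized likelihood. arXiv:1401.6714 (2014)
9. Fan, R., Jang, B., Sun, Y., Zhou, S.: Precision matrix estimation with noisy and missing data. In: Proceedings of AISTATS (2019). arXiv:1904.03548
10. Friedman, J., Hastie, T., Tibshirani, R.: Sparse inverse covariance estimation with the graphical lasso. Biostatistics **9**(3), 432–441 (2008)
11. Heinävaara, O., Leppä-aho, J., Corander, J., Honkela, A.: On the inconsistency of $\ell_1$-penalised sparse precision matrix estimation. arXiv:1603.02532 (2016)
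12. Le Cam, L.: Maximum likelihood: an introduction. Int. Stat. Rev. **58**(2), 153–171 (1990)
13. Loh, P.-L., Wainwright, M.J.: High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. Ann. Statist. **40**(3), 1637–1664 (2012)
14. Loh, P.-L., Wainwright, M.J.: Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. J. Mach. Learn. Res. **16**, 559–616 (2015)
15. Ravikumar, P., Wainwright, M.J., Raskutti, G., Yu, B.: High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. Electron. J. Statist. **5**, 935–980 (2011)
16. Rothman, A.J., Bickel, P.J., Levina, E., Zhu, J.: Sparse permutation invariant covariance estimation. Electron. J. Statist. **2**, 494–515 (2008)
17. Städler, N., Bühlmann, P.: Missing values: sparse inverse covariance estimation and an extension to sparse regression. Stat. Comput. **22**, 219–235 (2012)
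18. Städler, N., Bühlmann, P., van de Geer, S.: $\ell_1$-penalization for mixture regression models. Test **19**, 209–256 (2010)
19. Yuan, M., Lin, Y.: Model selection and estimation in the Gaussian graphical model. Biometrika **94**(1), 19–35 (2007)
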